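# COMPUTATIONAL THRESHOLDS FOR VARIABLE CLUSTERING IN *G*-MODELS VIA LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian $G$-block covariance model, the $p$ variables are exchangeable within groups, but they need not be noisy copies of latent factors. We show that this distinction has a computational meaning. Our computational lower bounds cover all polynomial-time estimators. They assume the hardness of Learning With Errors (LWE) with up to subexponential modulus, which follows from the worst-case quantum hardness of lattice problems.

The main result is a computational de Finetti theorem. For $n\le p$ observations, no singletons and mild bounds on the parameters, an efficient estimator cannot outperform, beyond an explicit factor, the best estimator in an associated latent model. For at most $\log p$ groups of equal size and $n\le p^{1-\epsilon}$, it follows that efficient exact recovery is governed by the within-between gap, at the scale $\log(p)/n$. This holds for *each* correlation matrix with within-group correlations bounded away from 1 and smallest eigenvalue at least $2^{-p^{1-\epsilon}}$. We also find the statistical and computational phase diagram of a two-group model with an exponentially small eigenvalue.

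A second reduction, under subexponential hardness of LWE, gives a gap with polylogarithmic condition number and number of groups. There, $\epsilon p$ observations determine the partition, whereas the threshold for efficient recovery is $(1+o(1))p$, that of principal components.

*Keywords:* variable clustering, exchangeability, latent models, statistical-computational gap, negatively spiked Wishart model, learning with errors.

## 1. Introduction.

Model-based variable clustering estimates a partition $G$ of the components of a vector in $\mathbb R^p$ from $n$ independent copies of it. Bunea, Giraud and Luo [7] considered three definitions of $G$, through latent factors, through exchangeability, and through blocks of the covariance matrix. They suspected that estimating the exchangeable partition is computationally intractable in general, and therefore turned to Gaussian copulas. For Gaussian vectors the last two models coincide. They are strictly larger than the latent model, since they allow, for instance, negative correlations within a group.

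For Gaussian data with few groups, the existing theory shows no computational obstacle. CORD [7] is minimax optimal for correlation differences. PECOK [8] is minimax optimal for the within-between covariance gap $\Delta$ when there are $O(\log p)$ balanced groups. Both run in polynomial time. However, these statements concern the least favorable matrices in a class. They do not say how many observations a given matrix requires, or whether an efficient method can use the information that separates an exchangeable vector from a latent one.

We address these questions under the lattice assumptions (P) and (S) of Section 2. Our contributions and the plan of the paper are as follows.

***1: A computational de Finetti theorem.*** Each $G$-block model has a latent companion, whose factors are the group averages. In Section 3 we bound the success probability of any efficient estimator by $e^B$ times the optimal one in the companion, for $n\le p$, no singletons and mild bounds on the parameters. With $K$ groups and smallest eigenvalue about $2^{-L}$, the exponent $B$ is roughly $K(n+\sqrt{nL})$. An estimator with unlimited time can gain of the order of $nL$ bits.

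***2: The gap $\Delta$ governs each instance.*** Section 4 treats at most $\log p$ groups of equal size and $n\le p^{\nu}$, $\nu<1$. Under (P) and the spectral conditions stated there, the threshold for efficient exact recovery is $n\Delta\asymp\log p$ for every correlation matrix. Thus PECOK is optimal up to a constant among efficient methods, matrix by matrix. For unit noise variances we obtain the lower bound $8(1-\nu)\log p$, and we exhibit a model in which this constant is attained.

***3: The phase diagram of a two-group model.*** Section 5 studies two groups whose totals nearly agree, with $n\approx p^\nu$ and $L\asymp p^\kappa$. Recovery is impossible if $\nu+\kappa<1$. It is possible in polynomial time if $\nu\ge1$ or $\nu+\kappa>2$. In the interior of the remaining region exhaustive search is exact, while under (P) no efficient estimator beats random guessing.

***4: A sharp threshold at $n=p$.*** The gap in Section 5 uses a very small eigenvalue. In Section 6 we show, under (S), that a gap persists when the condition number and the number of groups are polylogarithmic. The computational threshold is then $(1+o(1))p$.

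These are conditional average-case results, and we do not prove NP-hardness. We also do not settle the gap conjectured in [8] for latent models with many groups.

### 1.1. *Contrast with earlier computational lower bounds.*

*Restricted algorithms.* For clustering with many groups, the evidence for a gap comes from low-degree polynomials [10, 13]. The models of Sections 5 and 6 are negatively spiked Wishart models, for which Bandeira, Kunisky and Wein [2] gave low-degree evidence of hardness below the spectral threshold. Theorem 5 reaches that threshold for all efficient estimators, with a spike strength tending to $-1$ and a polylogarithmic alphabet. For the sign spikes of [2], our bounds stop at $n\asymp p/\log p$.

*Average-case assumptions.* The reductions to spiked covariance models in [4, 5] concern sparse spikes and start from planted clique or its variants.

*Lattice assumptions.* Continuous LWE [6, 17] yields Gaussian *mixtures* that are hard at every polynomial sample size. A single Gaussian can be learned from polynomially many observations, so our reductions must be sensitive to $n$. Vafa and Vaikuntanathan [25] proved hardness of finding a sign vector nearly orthogonal to independent Gaussian vectors. In that problem nothing is planted and solutions abound. Lattice reductions for sparse regression appear in [18].

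Several of our tools are borrowed. Replacing a random matrix by an indistinguishable one that destroys information is the lossy argument of [16, 22]. Packing residues into digits is familiar from subset sum [21]. Theorem 5 combines the passage from LWE to Gaussian samples in [6, 17] with orthogonal complements, used as in [2]. The lattice algorithm of Theorem 4 adapts [14, 15, 19].

## 2. Models and computational assumptions.

All limits are taken as $p\to\infty$, and "with high probability" means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.1. *Gaussian G-models and their latent companions.*

Fix group sizes $m_1,\dots,m_K\ge2$ with sum $p$. A labeling $\theta:[p]\to[K]$ with these sizes defines the partition $G$ into groups $G_k=\theta^{-1}(k)$. A $G$-block covariance matrix has the form
$$\Sigma_{aa'}=C_{\theta(a)\theta(a')}+\gamma_{\theta(a)}1_{\{a=a'\}}.$$
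We assume that $\Sigma$ is positive definite. The model is $G$-latent exactly when $C\succeq0$ [7, Proposition 5], and we do not require this. Put
$$\Delta=\min_{j\ne k}(C_{jj}+C_{kk}-2C_{jk}),\qquad L=\log_2\big(4/\lambda_{\min}(\Sigma)\big).$$
The data matrix $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma)$ rows, and its columns are denoted by $X_a$. In Sections 3 to 5, $\theta$ is uniform among labelings with the given sizes. For a permutation-equivariant estimator, this gives the same risk as a fixed $\theta$.

Let $Z=(Z_1,\dots,Z_K)$ collect the group averages $Z_k=m_k^{-1}\sum_{a\in G_k}X_a$.

LEMMA 1. *$Z$ is independent of $\theta$, and its rows have covariance $C+\mathrm{diag}(\gamma_k/m_k)$. Given $(\theta,Z)$, the matrices $(X_a-Z_k)_{a\in G_k}$ are independent, with independent $\mathcal N(0,\gamma_k(I-\mathbf 1\mathbf 1^T/m_k))$ rows.*

PROOF. Within a row, $\mathrm{cov}(X_a,Z_j)$ is the same for all $a\in G_k$, so it equals $\mathrm{cov}(Z_k,Z_j)=C_{kj}+1_{\{k=j\}}\gamma_k/m_k$. The deviations are therefore uncorrelated with $Z$, and their covariance follows by subtraction. □

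DEFINITION 1. **The latent companion.** *Given $(\theta,Z)$, let $X^\sharp$ have independent columns $X^\sharp_a\sim\mathcal N(Z_{\theta(a)},\gamma_{\theta(a)}I_n)$.*

This is the Gaussian analogue of passing from sampling without replacement to sampling with replacement, as in the finite de Finetti theorem [12]. That theorem compares low-dimensional marginals. We shall compare estimators that see all $p$ variables.

### 2.2. *Efficient estimators and LWE.*

An estimator is *efficient* if it is computed by a randomized Boolean circuit of size $p^{O(1)}$ from $p^{O(1)}$ digits of each entry of $X$. The circuit may depend on all the parameters except the labeling. This includes every polynomial-time algorithm.

DEFINITION 2. **LWE$(d,\ell)$.** *Let $q=2^\ell$. Let $H$ be uniform in $\mathbb Z_q^{N\times d}$, and let $s\in\mathbb Z^d$ and $e\in\mathbb Z^N$ have independent entries obtained by rounding $\mathcal N(0,d)$ variables. The task is to distinguish $(H,Hs+e \bmod q)$ from $(H,b)$, with $b$ uniform and independent of $H$. The number $N$ is limited only by the size of the distinguisher.*

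The *advantage* of a test is the difference between its two acceptance probabilities. We always take $\ell\ge\log_2d$, and we use two standard assumptions.

**(P)** For every $\beta<1$, circuits of size $d^{O(1)}$ have advantage $d^{-\omega(1)}$ when $\ell\le d^\beta$.

**(S)** For some $\eta\in(0,1)$ and all large $d$, circuits of size $2^{d^\eta}$ have advantage at most $2^{-d^\eta}$ when $\ell\le d^\eta$.

By [23, 24] and the small-secret transformation of [1], a polynomial-size test with inverse polynomial advantage yields a polynomial-size quantum circuit for a worst-case problem. That circuit approximates the length of the shortest nonzero vector of *every* $d$-dimensional lattice within a factor $2^\ell d^{O(1)}$. Hence (P) holds if this problem is hard for all factors $2^{d^\beta}$, $\beta<1$.

We call a sequence $(d,\ell)=(d(p),\ell(p))$ *hard* if $\log^2p\le d\le p$, $\ell\le p$, and circuits of size $p^{O(1)}$ have advantage $p^{-\omega(1)}$.

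## 3. A computational de Finetti theorem.

A *success criterion* is a relation between the output of an estimator and $\theta$ that a circuit of size $p^{O(1)}$ can check. Exact recovery and recovery of a given fraction of the labels are examples. Let $\pi(Z)$ be the largest conditional probability of success, given $Z$, among all estimators that observe $(X^\sharp,Z)$, with no limit on computation. This is the value of a classification problem with known centers.

THEOREM 1. *Let $(d,\ell)$ be hard. Assume that $n\le p$ and $L\le p^{O(1)}$, and that $m_k\ge2$, $\gamma_k\ge1/p$ and $\Sigma_{aa}\le2$ for all $k$ and $a$. For every success criterion and every efficient estimator $T$,*
$$\mathbf P\big(T(X)\text{ succeeds}\big)\le\mathbf E\min\{1,e^B\pi(Z)\}+o(1),\tag{1}$$
*where $B=c_1K\big(d+n\lceil L/\ell\rceil\big)\log p$ and $c_1$ is a numerical constant.*

The proof is given in Appendix A.2. The factor $e^B$ is large, but in our applications $\log(1/\pi(Z))$ is larger still.

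COROLLARY 1. *Assume (P) and the conditions of Theorem 1 on $m_k$, $\gamma_k$ and $\Sigma_{aa}$. Fix $0<\nu<\nu'<1$. If*
$$K\le\log p,\qquad n\le p^\nu,\qquad nL\le p^{2\nu},\tag{2}$$
*then (1) holds with $B=p^{\nu'}$.*

PROOF. Take $d=\lceil p^\nu\rceil$ and $\ell=\lfloor d^\beta\rfloor$, with $\beta<1$ such that $\nu(2-\beta)<\nu'$. Then $d+n\lceil L/\ell\rceil=O(p^{\nu(2-\beta)})$. □

## 4. The separation metric for efficient estimators.

We first recall the guarantee for PECOK [8, Theorem 5.3]. For $K$ groups of equal size $m$, and $n$ at least a constant multiple of $\log p$, it recovers $G$ with probability $1-O(1/p)$ when
$$\Delta\ge c\,\max_k\gamma_k\left(\sqrt{\frac{K\vee\log p}{mn}}+\frac{K\vee\log p}{n}\right).$$
If (2) holds and $\Sigma_{aa}\le2$, it is thus enough that $n\Delta\ge c_2\log p$, for a numerical constant $c_2$. The next result is a converse for each sequence of matrices. It allows $\Delta$ to be negative.

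THEOREM 2. *Assume (P), and fix $\nu,\epsilon\in(0,1)$ and $\gamma_0\in(0,1]$. Let $\Sigma$ have $K\ge2$ groups of equal size, with $\Sigma_{aa}\le2$ and $\gamma_k\ge\gamma_0$, and let (2) hold. Suppose that either*

*(i) $\Sigma$ is a correlation matrix and $n\Delta\le\frac1{10}\gamma_0^2(1-\nu)\log p$; or*

*(ii) $\gamma_k=\gamma$ for all $k$, and $n\Delta\le(1-\epsilon)\,8\gamma(1-\nu)\log p$.*

*Then $\mathbf P(\widehat G=G)\to0$ for every efficient estimator $\widehat G$.*

The bound holds a fortiori in the copula model of [7], where the margins are unknown. Our upper bounds, in contrast, use Gaussian margins.

The constant in (ii) cannot be improved, and the word "efficient" cannot be removed. To see this, take two groups of size $p/2$, let $P$ be the orthogonal projection onto the span of their indicators, and set
$$\Sigma=I-(1-\delta^2)P+\frac{8\tau\log p}{n}\,\mathbf 1_{G_1}\mathbf 1_{G_1}^T.\tag{3}$$
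The first group has a common factor, and the second nearly sums to zero. Here $\gamma_1=\gamma_2=1$ and $n\Delta=8\tau\log p-O(n/p)$.

THEOREM 3. *Fix $0<\kappa<\nu<1$ and $\tau>0$. In (3), let $n=\lfloor p^\nu\rfloor$ and $\delta=2^{-\lceil p^\kappa\rceil}$.*

*(i) If $\tau>1-\nu$, a polynomial-time estimator recovers $G$ with high probability.*

*(ii) If $\tau<1-\nu$ and (P) holds, every efficient estimator recovers $G$ with probability $o(1)$.*

*(iii) If $\tau>1-\nu-\kappa$, some estimator recovers $G$ with high probability.*

Theorems 2 and 3 are proved in Appendices A.3 and A.4.

## 5. The phase diagram of a two-group model.

For $z\in\mathbb R^p\setminus\{0\}$ and $\delta\in(0,1)$, let
$$\Sigma(z,\delta)=I-(1-\delta^2)\,zz^T/|z|^2.\tag{4}$$
Its condition number is $\delta^{-2}$. If $z$ has at least three nonzero entries, the minimal block partition of [7] consists of the level sets of $z$. We denote it by $G(z)$.

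In this section $z$ is uniform among sign vectors with zero sum. Correlations are then negative within groups, as in Example 1 of [7], so the model is not latent. We say that an estimator $\hat z\in\{-1,1\}^p$ is *uninformative* if $\langle\hat z,z\rangle/p\to0$ in probability.

THEOREM 4. *Fix $\nu,\kappa>0$, and let $n=\lceil p^\nu\rceil$ and $\delta=2^{-\lceil p^\kappa\rceil}$.*

*(i) If $\nu+\kappa<1$, every estimator is uninformative.*

*(ii) If $\nu+\kappa>1$, exhaustive search recovers $G(z)$ with high probability.*

*(iii) If $\nu<1$, $\nu+\kappa<2$ and (P) holds, every efficient estimator is uninformative.*

*(iv) If $\nu\ge1$ or $\nu+\kappa>2$, a polynomial-time estimator recovers $G(z)$ with high probability.*

The proof is in Appendix A.5. For $\kappa=1$, any positive power of $p$ is a sufficient sample size, yet efficient estimators fail at every power below 1. Part (iv) shows that both terms in $n+\sqrt{nL}$ are needed. The first corresponds to linear algebra and the second to lattice basis reduction.

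REMARK 1. Let $\delta=p^{-A}$ with $A\ge4$ fixed. Apply the proof of (iii) with $d=\lceil\sqrt p\rceil$ and $\ell=\lceil L\rceil$. It rules out efficient exact recovery for $n\le p/(20c_1\log p)$, using (P) only for polynomial moduli. The proof of (ii) gives exact recovery for $n\ge2p/((A-2)\log_2p)$. Polynomial condition numbers therefore already produce arbitrarily large constant gaps with two groups.

## 6. A sharp computational threshold with moderate conditioning.

Let $\mathcal Z_M$ be the set of $z\in\{-M,\dots,M\}^p$ with at least three nonzero entries. For such $z$, model (4) has at most $2M+1$ groups, of arbitrary sizes. We write $\mathbf P_z$ for the law of the sample.

THEOREM 5. *Fix $\epsilon\in(0,1)$. Let $\log^2p\le d\le p^{1/4}$, $M=d^3$ and $\delta=M^{-5/\epsilon}$.*

*(i) If $n\ge\epsilon p$, maximum likelihood over $\mathcal Z_M$ satisfies $\inf_{z\in\mathcal Z_M}\mathbf P_z(\widehat G=G(z))\to1$.*

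*(ii) If $n\ge(1+1/\log p)p$, the same holds for a polynomial-time estimator based on the last principal component.*

*(iii) If $n\le p-d-1$ and $(d,\lceil(17/\epsilon)\log_2p\rceil)$ is hard, then every efficient estimator satisfies $\inf_{z\in\mathcal Z_M}\mathbf P_z(\widehat G=G(z))\to0$.*

Under (S) we may take $d=\lceil(\log p)^{2/\eta}\rceil$, so that the number of groups and the condition number are polylogarithmic. Under (P), needed here only for polynomial moduli, both can be arbitrarily small powers of $p$. The proof, in Appendix A.6, does not use Theorem 1.

## REFERENCES

[1] Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO.

[2] Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. ITCS. arXiv:1902.07324.

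[3] Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28, 253–263.

[4] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. COLT.

[5] Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. COLT.

[6] Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. STOC.

[7] Bunea, F., Giraud, C. and Luo, X. Minimax optimal variable clustering in G-models via Cord. Preprint, early version of arXiv:1508.01939.

[8] Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. Ann. Statist. 48, 111–137.

[9] Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. 59, 1207–1223.

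[10] Carpentier, A. and Verzelen, N. (2026). The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.

[11] Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I.

[12] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. Ann. Probab. 8, 745–764.

[13] Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[14] Frieze, A. (1986). On the Lagarias–Odlyzko algorithm for the subset sum problem. SIAM J. Comput. 15, 536–539.

[15] Gamarnik, D. and Zadik, I. (2018). High dimensional linear regression using lattice basis reduction. NeurIPS.

[16] Goldwasser, S., Kalai, Y., Peikert, C. and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. ICS.

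[17] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS.

[18] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. TCC.

[19] Lagarias, J. and Odlyzko, A. (1985). Solving low-density subset sum problems. J. ACM 32, 229–246.

[20] Lenstra, A. K., Lenstra, H. W. and Lovász, L. (1982). Factoring polynomials with rational coefficients. Math. Ann. 261, 515–534.

[21] Lyubashevsky, V., Palacio, A. and Segev, G. (2010). Public-key cryptographic primitives provably as secure as subset sum. TCC.

[22] Micciancio, D. and Peikert, C. (2013). Hardness of SIS and LWE with small parameters. CRYPTO.

[23] Peikert, C., Regev, O. and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. STOC.

[24] Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. J. ACM 56(6).

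[25] Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. STOC. arXiv:2501.16517.

## APPENDIX A: PROOFS

### A.1. Preliminaries.

Throughout, $p$ is large. We describe the reductions in real arithmetic. They are implemented with $p^{O(1)}$ digits, the model parameters being stored in the circuit. Each quantity that is rounded to an integer or passed to an estimator has a density bounded by $2^{p^{O(1)}}$. With enough digits, the output therefore changes with probability $o(1)$.

We use three elementary facts.

(F1) The total variation distance between $\mathcal N(\mu,\Omega)$ and $\mathcal N(\mu',\Omega)$ is at most $|\mu-\mu'|/(2\sqrt{\lambda_{\min}(\Omega)})$.

(F2) A Gaussian variable with variance at least $1/2$ lies in $[-t,t]$ with probability at most $2t$.

(F3) An $N\times r$ standard Gaussian matrix, $N\ge r$, has smallest singular value $\sigma_{\min}\le t$ with probability at most $r(\sqrt r\,t)^{N-r+1}$. Indeed, some column must then lie within $\sqrt r\,t$ of the span of the others.

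### A.2. The de Finetti theorem: Proof of Theorem 1.

We first construct numbers that look uniform, but whose sums have short descriptions.

LEMMA 2. *Let $(d,\ell)$ be hard and $nD\le p^{O(1)}$. There are jointly distributed $U\in[0,1)^{n\times p}$, $\Psi\in\mathbb R^{n\times(d+2nD)}$ and $\xi_1,\dots,\xi_p\in\mathbb Z^{d+2nD}$ such that:*

1. *efficient tests distinguish $U$ from a uniform matrix with advantage $o(1)$;*
2. *$|U_a-\Psi\xi_a|_\infty\le2^{-\ell D}$ for all $a$;*
3. *$\max_a|\xi_a|_\infty\le2d^2$ with high probability.*

PROOF. Take one matrix $H\in\{0,\dots,q-1\}^{nD\times d}$ and $p$ independent pairs $(s_a,e_a)$ as in Definition 2. Write
$$b_a=Hs_a+e_a-qc_a\in\{0,\dots,q-1\}^{nD},\qquad c_a\in\mathbb Z^{nD}.$$
Replacing the $b_a$ by uniform vectors one at a time shows that they are jointly indistinguishable from uniform. Index their coordinates by $(i,j)\in[n]\times[D]$ and put
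$$U_{ia}=\sum_{j=1}^Dq^{-j}b_a(i,j)+q^{-D}V_{ia},$$
with $V_{ia}$ independent and uniform on $[0,1)$. Uniform $b_a$ would give a uniform $U$, which proves the first claim.

The sum over $j$ is a linear function of $\xi_a=(s_a,e_a,c_a)$, with coefficients that depend only on $H$. This proves the second claim. Since $d\ge\log^2p$, with high probability all entries of all $s_a$ and $e_a$ are at most $d$ in absolute value. Then $|c_a|_\infty\le d^2+d+1\le2d^2$. □

Set $\lambda=\lambda_{\min}(\Sigma)$, $h=p^{-3}$ and $D=\lceil L/\ell\rceil$, so that $2^{-\ell D}\le\lambda/4\le\sqrt\lambda$.

*Step 1: removing one variable per group.* Call the smallest element $a_k$ of $G_k$ its anchor, and let $J$ be the set of non-anchors. The restriction of $I-\mathbf 1\mathbf 1^T/m_k$ to $m_k-1$ coordinates has one eigenvalue $1/m_k$, and its other eigenvalues equal 1. By Lemma 1, this has two consequences. First, $\Sigma_{JJ}\succeq p^{-2}I$. Second, the conditional densities of the non-anchor columns satisfy
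$$f_{X_J\mid\theta,Z}\le\prod_km_k^{n/2}\,f_{X_J^\sharp\mid\theta,Z}\le p^{nK/2}f_{X^\sharp_J\mid\theta,Z}.\tag{5}$$

Given $\theta$, regress the anchors on the other variables:
$$X_{a_k}=\sum_{a\in J}\Lambda_{k\theta(a)}X_a+\zeta_k.\tag{6}$$
The coefficients are unique, and hence constant within groups by exchangeability. The rows of $\zeta$ are independent $\mathcal N(0,\Omega)$ vectors, independent of $X_J$. Neither $\Lambda$ nor $\Omega$ depends on $\theta$. Since $\Omega$ is a Schur complement of $\Sigma$, we have $\Omega\succeq\lambda I$. The explained variance in (6) is at most 2, so $\sum_{a\in J}\Lambda_{k\theta(a)}^2\le2p^2$.

*Step 2: the reduction.* Given a matrix $U\in[0,1)^{n\times p}$, draw $(\theta,X)$ from the model, independently of $U$. For $a\in J$ set, coordinatewise,
$$N_a=\lceil X_a/h-U_a\rceil,\qquad\widetilde X_a=h(U_a+N_a).$$
Generate the anchor columns of $\widetilde X$ from $\widetilde X_J$ by (6), with a fresh copy of $\zeta$. Accept if $T(\widetilde X)$ succeeds for $\theta$. This is an efficient test.

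If $U$ is uniform, then $\widetilde X_J-X_J$ has independent uniform entries on $[0,h)$, independent of $X$ given $\theta$. By (F1), the laws of $(\theta,\widetilde X)$ and $(\theta,X)$ are then within $hp\sqrt{np}/2=o(1)$ in total variation. From now on, let $U$ be the matrix of Lemma 2. By its first property,
$$\mathbf P(T(X)\text{ succeeds})\le\mathbf P(T(\widetilde X)\text{ succeeds})+o(1).\tag{7}$$

*Step 3: a short description of the anchors.* Let $\xi^{(j)}$ and $N^{(j)}$ be the sums of $\xi_a$ and of $N_a$ over $a\in G_j\cap J$. Define $X'$ by $X'_J=\widetilde X_J$ and
$$X'_{a_k}=h\sum_{j=1}^K\Lambda_{kj}\big(\Psi\xi^{(j)}+N^{(j)}\big)+\zeta_k.\tag{8}$$
Given everything except $\zeta$, the means of the anchor blocks of $X'$ and $\widetilde X$ differ in norm by at most
$$\sqrt{nK}\cdot\sqrt2\,p\cdot\sqrt p\cdot h2^{-\ell D}\le\sqrt{2\lambda/p}.$$
By (F1), we may replace $\widetilde X$ by $X'$ in (7).

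Let $\alpha^*=(a_k,\xi^{(k)},N^{(k)})_{k\le K}$. With high probability all entries of $X$ are at most $p$ in absolute value and the third property in Lemma 2 holds. Then $\alpha^*$ belongs to the set $\mathcal A$ of lists of this form with distinct anchors and with integer entries bounded by $2p^5$. We have
$$|\mathcal A|\le p^K(5p^5)^{K(d+3nD)}.$$

*Step 4: guessing the description.* The variable $W=(U,\Psi,\zeta)$ is independent of $(\theta,X)$, and we take it independent of $X^\sharp$ as well. For $\alpha\in\mathcal A$ and $x\in\mathbb R^{n\times p}$, define a matrix $F_\alpha(x,W)$ as follows. Outside the anchors listed in $\alpha$, its columns are $h(U_a+\lceil x_a/h-U_a\rceil)$. Its anchor columns are given by (8), with the integer vectors read from $\alpha$.

The map $F_\alpha$ uses neither $\theta$ nor the anchor columns of $x$, and $X'=F_{\alpha^*}(X,W)$ when $\alpha^*\in\mathcal A$. Take a union bound over those $\alpha$ that list the true anchors, apply (5), and then add the remaining terms. This gives
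$$\mathbf P\big(T(X')\text{ succeeds},\ \alpha^*\in\mathcal A\mid\theta,Z\big)\le p^{nK/2}\sum_{\alpha\in\mathcal A}\mathbf P\big(T(F_\alpha(X^\sharp,W))\text{ succeeds}\mid\theta,Z\big).$$
Now average over $\theta$. Each summand becomes the success probability of a randomized estimator in the companion model, so it is at most $\pi(Z)$. The left side is also at most 1, and $p^{nK/2}|\mathcal A|\le e^B$ for a numerical $c_1$. Averaging over $Z$ proves (1). □

### A.3. Instance-wise lower bounds: Proof of Theorem 2.

Let groups 1 and 2 attain the minimum in $\Delta$, and let $m=p/K=p^{1-o(1)}$. Let $r(Z)$ be the Bayes error, with equal priors, for testing $Q_1=\mathcal N(Z_1,\gamma_1I_n)$ against $Q_2=\mathcal N(Z_2,\gamma_2I_n)$.

Reveal all labels outside $G_1\cup G_2$. If the other $2m$ labels were independent and uniform, the best probability of guessing them all in the companion model would be $(1-r(Z))^{2m}$. The uniform law on balanced labelings is at most $2m+1$ times this product law, and the partition determines the labels up to one exchange. Hence
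$$\pi(Z)\le2(2m+1)e^{-2m\,r(Z)}.\tag{9}$$

By Lemma 1, the entries of $Z_1-Z_2$ have variance $\Delta^\sharp=\Delta+(\gamma_1+\gamma_2)/m$. The bound $\Sigma_{aa}\le2$ gives $\Delta^\sharp\le8$ and $\gamma_k\le4$. Thus $n\Delta^\sharp=n\Delta+o(1)=O(\log p)$, and $|Z_1-Z_2|^2$ has variance $2n(\Delta^\sharp)^2=O(\log p)$. It follows that
$$|Z_1-Z_2|^2=n\Delta+o_{\mathbf P}(\log p).$$

In case (ii), with $\Phi$ the standard normal distribution function, with high probability
$$r(Z)=\Phi\big(-|Z_1-Z_2|/(2\sqrt\gamma)\big)\ge p^{-(1-\epsilon)(1-\nu)-o(1)}.$$

In case (i), an entry of $Z_k$ has variance $1-\gamma_k(1-1/m)$. The difference of the two variances is the covariance between corresponding entries of $Z_1-Z_2$ and $Z_1+Z_2$. It is therefore at most $2\sqrt{\Delta^\sharp}$ in absolute value, and $(\gamma_1-\gamma_2)^2\le16\Delta^\sharp$. Bounding the Kullback–Leibler divergence by its symmetrization,
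$$\mathrm{KL}(Q_1,Q_2)\le\frac{n(\gamma_1-\gamma_2)^2}{2\gamma_0^2}+\frac{|Z_1-Z_2|^2}{\gamma_0}\le\frac{9n\Delta^\sharp}{\gamma_0^2}+o_{\mathbf P}(\log p).$$
The Bretagnolle–Huber inequality $r\ge e^{-\mathrm{KL}}/4$ gives $r(Z)\ge p^{-0.9(1-\nu)-o(1)}$ with high probability.

In both cases, (9) yields $\pi(Z)\le\exp(-p^{\nu''})$ with high probability, for some fixed $\nu''\in(\nu,1)$. Apply Corollary 1 with $\nu<\nu'<\nu''$. □

### A.4. The sharp constant: Proof of Theorem 3.

Part (ii) follows from Theorem 2(ii), since $L=2\lceil p^\kappa\rceil+2\le p^\nu$.

For the other parts let $m=p/2$. By Lemma 1,
$$X=(Z_{\theta(a)})_{a\le p}+E(I-P),$$
with $E$ standard Gaussian and independent of $Z$. The vector $F=m^{-1}\sum_aX_a=Z_1+Z_2$ is observed. With high probability, $|Z_2|\le\delta$ and $|F|^2=(8\tau+o(1))\log p$. Define the preliminary estimate
$$S_0=\{a:\langle X_a,F\rangle<|F|^2/2\}$$
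of $G_2$. Given such a $Z$, each variable is misclassified with probability at most $\exp(-(|F|/2-\delta)^2/2)=p^{-\tau+o(1)}$.

Fix $\varrho>\max(1-\tau,0)$ and let $r=\lceil p^\varrho\rceil$. By Markov's inequality, $v=\mathbf 1_{S_0}-\mathbf 1_{G_2}$ has at most $r$ nonzero entries with high probability. Moreover,
$$|X\mathbf 1_{S_0}-Xv|=|X\mathbf 1_{G_2}|=m|Z_2|\le p\delta.$$
We also note that $|Px|^2\le(j/m)|x|^2$ whenever $x$ has at most $j$ nonzero entries.

*(i)* Choose $\varrho<\nu$, so that $r\log p=o(n)$. By [3], with high probability $|Ex|^2/n\in[0.9,1.1]$ for all unit vectors $x$ with at most $4r$ nonzero entries. Uniformly over these $x$,
$$|Xx-Ex|\le\|EP\|_{op}\sqrt{4r/m}+\sqrt{4r}\,(|F|+\delta)=o_{\mathbf P}(\sqrt n).$$
So $X/\sqrt n$ has restricted isometry constant at most $1/5$ at order $4r$. Under this condition, [9, Theorem 1] states that the minimizer of $|x|_1$ subject to $|Xx-X\mathbf 1_{S_0}|\le1$ is within $O(n^{-1/2})$ of any feasible $r$-sparse vector. Rounding the minimizer gives $v$, and hence $G$.

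*(iii)* Choose $\varrho<\min(1,\nu+\kappa)$. Minimize $|X\mathbf 1_S|$ over the sets $S$ within Hamming distance $r$ of $S_0$. A wrong candidate is within distance $2r$ of $G_2$. For a fixed $S\ne G_2$ within that distance, the entries of $X\mathbf 1_S$ have variance at least
$$|(I-P)(\mathbf 1_S-\mathbf 1_{G_2})|^2\ge1-2r/m\ge1/2.$$
By (F2), some such $S$ has $|X\mathbf 1_S|\le p\delta$ with probability at most $(p+1)^{2r}(2p\delta)^n\to0$. □

### A.5. The phase diagram: Proof of Theorem 4.

Fix $t\in(0,1]$, and let success mean $|\langle\hat z,z\rangle|\ge tp$. Under any law $\mathbf Q$ for which the data are independent of $z$, Hoeffding's inequality for sampling without replacement gives
$$\mathbf Q(\text{success})\le2e^{-t^2p/4}.\tag{10}$$

*(i)* Let the data be standard Gaussian under $\mathbf Q$. Then $\mathrm{KL}(\mathbf P,\mathbf Q)=\frac n2(\delta^2-1-\log\delta^2)=o(p)$. By data processing and (10),
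$$\mathbf P(\text{success})\le\frac{\mathrm{KL}(\mathbf P,\mathbf Q)+\log2}{t^2p/4-\log2}\to0.$$

*(iii)* Choose $\bar\nu<1$ with $\nu<\bar\nu$ and $\nu+\kappa<2\bar\nu$. Corollary 1, applied with $\bar\nu$, gives (1) with $B=o(p)$.

In the companion model, $X_a^\sharp\sim\mathcal N(\bar Z+z_a\mu,I_n)$, where $\bar Z=(Z_1+Z_2)/2$ and $\mu=(Z_1-Z_2)/2$. Given $Z$, let $\mathbf Q$ be the law with the terms $z_a\mu$ removed. The likelihood ratio has second moment $e^{p|\mu|^2}$ under $\mathbf Q$. By the Cauchy–Schwarz inequality and (10),
$$\pi(Z)\le\sqrt2\,\exp\big(p|\mu|^2/2-t^2p/8\big).$$
The variable $p|\mu|^2$ has the law of $\delta^2\chi_n^2$, so it is $o_{\mathbf P}(p)$. Hence $e^B\pi(Z)\to0$ in probability.

For the upper bounds, keep at most $p$ rows, so that $n\le p$. With high probability $|Xz|_\infty\le p\delta$. If $v\in\mathbb Z^p$ is not a multiple of $z$, two of the integers $v_az_a$ differ. Thus $v^T\Sigma v\ge\mathrm{dist}(v,\mathbb Rz)^2\ge1/2$, and by (F2)
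$$\mathbf P(|Xv|_\infty\le u\mid z)\le(2u)^n.\tag{11}$$

*(ii)* Minimize $|Xv|_\infty$ over sign vectors. By (11), the error probability is at most $2^p(2p\delta)^n+o(1)\to0$.

*(iv)* First let $n=p$. Write $X=E\Sigma^{1/2}$ with $E$ standard Gaussian. Let $\hat u$ be the last right singular vector of $X$, and let $\phi$ be its angle with the line $\mathbb Rz$. With high probability,
$$\sigma_{\min}(E)\sin\phi\le|X\hat u|\le|Xz|/|z|\le2\delta\sqrt n.\tag{12}$$
By (F3), $\sigma_{\min}(E)\ge p^{-2}$ with high probability. Hence $\sin\phi=o(p^{-1/2})$, and the signs of $\hat u$ give the partition.

Now let $\nu<1$ and $\nu+\kappa>2$. Round $X/\delta$ to an integer matrix $\bar X$, and consider the lattice $\{(v,\bar Xv):v\in\mathbb Z^p\}$. With high probability, the point corresponding to $z$ has norm at most $p^2$. In polynomial time, the LLL algorithm [20] finds a nonzero lattice point at most $2^{p/2}$ times longer than the shortest one. Its norm is at most $R=2^{p/2}p^2$, so that $|v|_\infty\le R$ and $|Xv|_\infty\le\delta pR$.

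By (11), a vector with these two properties that is not a multiple of $z$ exists with probability at most
$$(2R+1)^p(2\delta pR)^n\le2^{O(p^2)-np^\kappa}\to0.$$
So the signs of $v$ give the partition. □

### A.6. The threshold at $n=p$: Proof of Theorem 5.

If $v$ and $z$ make an angle $\phi$, a computation in their span gives the divergence and the Hellinger affinity between $\mathcal N(0,\Sigma(v,\delta))$ and $\mathcal N(0,\Sigma(z,\delta))$:
$$\mathrm{KL}=\frac{(1-\delta^2)^2\sin^2\phi}{2\delta^2},\qquad\mathrm{Aff}=\Big(1+\frac{(1-\delta^2)^2\sin^2\phi}{4\delta^2}\Big)^{-1/2}.\tag{13}$$

#### A.6.1. *Proof of (i).*

Parallel vectors define the same partition. If $v\in\mathcal Z_M$ is not parallel to $z$, its likelihood is at least that of $z$ with probability at most $\mathrm{Aff}^n\le(1+x_v)^{-n/2}$, where $x_v=\sin^2\phi/(8\delta^2)$. The vectors with $x_v\ge1/\delta$ contribute at most $(2M+1)^p\delta^{\epsilon p/2}\to0$ to the union bound.

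Sort the other vectors by $j=\lceil r_v^2\rceil$, where $r_v=\mathrm{dist}(v,\mathbb Rz)$. Some $2\times2$ minor of $(v,z)$ is a nonzero integer, so $r_v^2\ge1/(2M^2)$. Consequently $r_v^2\ge j/(2M^2)$ for every $j\ge1$. Since $\sin^2\phi\ge r_v^2/(M^2p)$, and $\log(1+x)\ge\delta x/2$ for $0\le x\le1/\delta$,
$$(1+x_v)^{-n/2}\le\exp\Big(-\frac{\epsilon j}{64M^4\delta}\Big)\le p^{-10j}.$$
The last inequality uses $\delta\le M^{-5}$ and $M\ge\log^6p$.

It remains to count these vectors. Let $tz$ be the projection of $v$ on $\mathbb Rz$, so that $|t|\le M\sqrt p$. As $t$ ranges over this interval, the coordinatewise rounding $[tz]$ takes at most $p^4$ values. The integer vector $v-[tz]$ has Euclidean norm at most $2r_v$, and hence $\ell_1$ norm at most $4j$. There are thus at most $p^4(2p+1)^{4j}\le p^{9j}$ vectors with a given $j$. Their total contribution is at most $\sum_{j\ge1}p^{-j}\to0$, uniformly in $z$. □

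#### A.6.2. *Proof of (ii).*

Keep $n=\lceil(1+1/\log p)p\rceil$ rows and use the notation of (12), which holds for any $z$. The bound $\mathbf P(\sigma_{\min}(E)\le\sqrt n-\sqrt p-t)\le e^{-t^2/2}$ of [11] gives $\sigma_{\min}(E)\ge\sqrt n/(8\log p)$ with high probability. Hence $\sin\phi\le16\delta\log p$.

Write $\pm\hat u=\cos\phi\,z/|z|+\sin\phi\,u'$. The model is invariant under orthogonal maps fixing $z$, so $u'$ is uniform on the unit sphere of $z^\perp$. Thus $|u'|_\infty=O(\sqrt{\log(p)/p})$ with high probability, and every entry of $\sin\phi\,u'$ is $o(1/(M\sqrt p))$.

Distinct entries of $\cos\phi\,z/|z|$ differ by at least $1/(2M\sqrt p)$. Therefore $z_a=z_{a'}$ if and only if $|\hat u_a-\hat u_{a'}|\le1/(4M\sqrt p)$. □

#### A.6.3. *Proof of (iii).*

Set $\rho=\delta p^{-10}$ and $\sigma=\log p$. As $\delta\ge p^{-4/\epsilon}$, the modulus satisfies $q\ge p^3/\rho$. We write $g_t$ for the centered isotropic Gaussian density with variance $t^2$. We construct a test for an LWE input $(H,b)$ with $p$ rows.

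*Step 1: from LWE to Gaussian vectors.* This step follows [6, 17]. Form the $p\times(d+1)$ matrix
$$U=\big((H,b)+V\big)/q+\rho E\pmod 1,$$
where $V$ has independent uniform entries on $[0,1)$ and $E$ is standard Gaussian. For each row $u$ of $U$, draw a row $y$ of $Y$ from $u+\mathbb Z^{d+1}$, with probabilities proportional to $g_\sigma(y)$. By Poisson summation, the normalizing sum is $1+O(de^{-2\pi^2\sigma^2})$ uniformly in $u$. If $b$ is uniform, then so is $U$, and $Y$ is within $o(1)$ in total variation of a matrix with independent $\mathcal N(0,\sigma^2)$ entries.

Suppose instead that $b=Hs+e\bmod q$. With high probability $|s|_\infty\le d$ and $|e|_\infty\le d$. Fix such an $s$, and let $w=(s,-1)$. Before $\rho E$ is added, each row equals $(u_0,\langle u_0,s\rangle)$ modulo 1, with $u_0$ uniform, up to an error of at most $2d^2/q$ in the last coordinate. By (F1), removing these errors costs at most $pd^2/(q\rho)=o(1)$ in total variation.

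The law of a row $u$ is then invariant under translation by the subtorus $\{\langle u,w\rangle\equiv0\}$, and $\langle u,w\rangle$ is a wrapped Gaussian. So $u$ has density $\sum_{j\in\mathbb Z}g_{\rho|w|}(\langle u,w\rangle-j)$. Up to $o(1)$ in total variation, the rows of $Y$ are therefore independent, with density proportional to
$$g_\sigma(y)\sum_{j\in\mathbb Z}g_{\rho|w|}(\langle y,w\rangle-j).\tag{14}$$

Under (14), the component of $y$ orthogonal to $w$ is an isotropic Gaussian, independent of $\langle y,w\rangle$. Completing the square shows that the law of $\langle y,w\rangle$ is a mixture over $j$. The weights are proportional to $e^{-j^2/(2\varsigma^2)}$ and the components are $\mathcal N(\chi j,\chi\rho^2|w|^2)$, where
$$\varsigma^2=(\sigma^2+\rho^2)|w|^2,\qquad\chi=\sigma^2/(\sigma^2+\rho^2).$$
Let $z\in\mathbb Z^p$ collect the mixture labels of the rows, and let $v=Yw/\chi$. We have $\log p\le\varsigma\le2d^2$ and $|w|^2\le d^3+1$. Gaussian tail bounds give, with high probability,
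$$z\in\mathcal Z_M\quad\text{and}\quad|v-z|\le\rho p^2.\tag{15}$$

*Step 2: passing to the orthogonal complement.* Since $n\le p-d-1$, we can draw a uniformly random $O\in\mathbb R^{n\times p}$ with orthonormal rows, all orthogonal to the columns of $Y$. Independently, draw an $n\times n$ standard Wishart matrix $S$ with $p-1$ degrees of freedom and a standard Gaussian matrix $E'$. Set
$$X=\sqrt{1-\delta^2}\,S^{1/2}O+\delta E'.$$
This construction uses only $Y$.

Under (14) and given $(v,z)$, the column space of $Y$ is spanned by $v$ and $d$ independent isotropic Gaussian vectors. The law of $O$ is thus invariant under orthogonal maps fixing $v$, so $O$ is a uniform frame in $v^\perp$. By the polar decomposition of a Gaussian matrix, the rows of $S^{1/2}O$ are independent standard Gaussian vectors in $v^\perp$. Hence $X$ has independent $\mathcal N(0,\Sigma(v,\delta))$ rows.

On the event (15), formula (13) bounds the divergence between this law and $\mathbf P_z$ by $n\rho^2p^4/\delta^2=o(1)$.

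*Step 3: the test.* Run the estimator on $X$. Let $\widehat P$ be the projection onto the vectors that are constant on the groups of $\widehat G$. Accept if $\widehat G$ has at most $2M+1$ groups and
$$\sigma_{\min}\big((I-\widehat P)Y\big)\le p^{-8}.$$
If $\widehat G=G(z)$ and (15) holds, then $|(I-\widehat P)Yw|\le|v-z|\le\delta p^{-8}$, while $|w|\ge1$. In the LWE case, the test therefore accepts with probability at least
$$\inf_{z\in\mathcal Z_M}\mathbf P_z(\widehat G=G(z))-o(1).$$

In the uniform case, we may take $Y$ to be Gaussian. Fix a partition with $K\le2M+1$ groups, with projection $P$. In suitable coordinates, $(I-P)Y/\sigma$ is a $(p-K)\times(d+1)$ standard Gaussian matrix. Since $p-K-d\ge p/2$, (F3) bounds the probability that this partition passes the test by $p\cdot p^{-7p/2}$. There are at most $p^p$ partitions, so the test accepts with probability $o(1)$.

The test is efficient and $(d,\ell)$ is hard, so its advantage tends to zero. This proves (iii). □
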